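# Protecting All Records of a Published Table: A Tight Logarithmic Gap Between Association Rules and Arbitrary Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data owner who hides table entries to stop one kind of inference attack may remain exposed to another. We determine the worst-case price of defending against every test on a published row, compared with defending against association rules only. In our setting every record is protected, only condition entries can be hidden, and the confidence threshold is a fixed rational number that the table as a whole meets. For a table with $n$ condition entries and minimum support 0, the price is a factor of $\Theta(\log n)$ in the number of hidden entries. For the threshold $1/\ell$ it is $\Theta(\ell^2\log n)$. The upper bound is attained by a polynomial-time algorithm that never examines a rule. This algorithm is therefore an $O(\log n)$-approximation for hiding the rules, and we show that this order is optimal unless P = NP. The main tool is an exact representation of nonnegative Lipschitz functions as nonnegative combinations of patterns.

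## 1 Introduction

Organizations that publish data about individuals need to keep an adversary from predicting a sensitive value, such as a diagnosis, from the other values in a record. If the published data must be truthful, the owner replaces some entries by NULL, and wants to replace as few as possible. Li, Shirani-Mehr, and Yang [1] observed that the right choice of entries depends on the inference technique the owner expects. They studied an adversary who uses *association rules*, and gave algorithms that examine a number of rules exponential in the number of attributes. For the case where condition entries are hidden, they proved no performance ratio.

In this paper we ask how much the choice of the technique matters. An adversary could instead use a decision tree, a regression model, or the positions of the NULLs. A table that is safe against all association rules can leak to such an attack with confidence 1. One might therefore expect that stopping all these attacks is far more expensive than stopping the rules. We show that it is not.

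We impose the safety condition of [1] on every record, publish the sensitive column, and assume that the table as a whole meets a rational confidence threshold $a/b$. Let $n$ be the number of condition entries. Unless stated otherwise, the minimum support is 0. Our contributions are the following.

(i) We give an algorithm whose output is safe against every test on a published row. It hides $O(b^2\log n)$ times as many entries as the best table that is safe against association rules. The threshold is not relaxed.

(ii) We show that the factor $\log n$ is necessary for every fixed threshold, and that $\ell^2\log n$ is necessary for the threshold $1/\ell$.

(iii) We show that, for every fixed threshold, the best polynomial-time ratio for hiding the rules is $\Theta(\log n)$ unless P = NP.

(iv) We extend the upper bound to a positive minimum support, where an additive $k$-anonymity term appears. We also extend it to every fixed linear privacy requirement on a fixed set of sensitive values.

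### 1.1 Related Work

*Hiding association rules* [1–3]: The problem of [1] protects designated records, whose sensitive entries are hidden. That paper proves NP-hardness results. When only sensitive entries can be hidden, it obtains a ratio linear in the number of attributes. Confidence bounding [4] and $\rho$-uncertainty [5] protect all records, as we do, and use heuristics to limit the information loss. We know of no earlier logarithmic ratio for our problem.

*Diversity* [6, 7]: For the threshold $1/\ell$, safety against all tests is the frequency form of $\ell$-diversity. Xiao, Yi, and Tao [7] gave an $\ell d$-approximation for it on $d$ attributes. Their benchmark is the best $\ell$-diverse table. Ours is the smaller optimum against rules, and we know of no earlier result relating the two. In a different, Bayesian model, recent work on data deletion [8] takes the completeness of a given set of rules as an assumption.

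*Techniques*: Random subsets of coordinates are used to approximate the earth mover distance in [9, 10]. The analysis of Chen et al. [10], the closest to ours, saves a nearly logarithmic factor by charging to the growth of neighborhoods across scales. These works measure absolute discrepancies on subcubes. We have only one-sided inequalities, and so need an exact representation with nonnegative coefficients. Obtaining one from monotone lower estimates is an idea from Bernoulli factories [11], whose formulation by reverse-time martingales is due to [12]. We also use the filtering technique of Lin and Vitter [13]. Our hardness proof uses multiplicative weights [14], in the spirit of the reductions between fractional packing and optimization in [15].

## 2 Data-Privacy Framework

A table $R$ has $N$ records, $d$ *condition attributes* with arbitrary categorical domains, and one *sensitive attribute*. Let $n=Nd$. We write $x$ both for a record and for its vector of condition values, and $s(x)$ for its sensitive value. The distance $\delta(x,z)$ is the number of condition attributes on which $x$ and $z$ differ, and $\delta(x,Z)=\min_{z\in Z}\delta(x,z)$.

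The confidence threshold is $\theta=a/b$, with integers $1\le a<b$. A set of records is *eligible* if no sensitive value occurs in more than a $\theta$ fraction of it. We assume throughout that $R$ is eligible, since otherwise the adversary exceeds $\theta$ without reading any condition entry.

A *partial table* replaces some condition entries by NULL. Its *cost* is the number of hidden entries. In the terms of [1], the sensitive column is positive and all other entries are unmarked.

### 2.1 Association Rules

A *pattern* $p$ assigns non-NULL values to a set $\mathrm{dom}(p)$ of condition attributes. We write $p\subseteq x$ if the vector $x$ has these values. A record of a partial table *has* $p$ if it has these values and none of them is hidden. Let $supp(p)$ be the number of records that have $p$, and $supp(p,s)$ the number of these with sensitive value $s$.

Given a minimum support $\sigma\ge0$, the rule $p\to s$ is *unsafe* if $supp(p,s)>\sigma$ and $supp(p,s)>\theta\cdot supp(p)$. A partial table is *safe* if it has no unsafe rule. Let $\mathrm{OPT}^\sigma_{rule}$ be the minimum cost of a safe partial table. Unless we mention $\sigma$, it is 0, and we write $\mathrm{OPT}_{rule}$.

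### 2.2 Inference Attacks Using Arbitrary Tests

A *test* is any predicate of the published condition entries of a record, including its NULLs. It may be chosen after seeing the whole partial table, and may be arbitrarily hard to compute. A partial table is *universally safe* if the records that pass any given test form an eligible set. Let $\mathrm{OPT}_{all}$ be the minimum cost of such a table. Clearly $\mathrm{OPT}_{rule}\le \mathrm{OPT}_{all}$.

A *class* is a maximal set of records with identical published condition entries. A partial table is universally safe exactly when every class is eligible. It is *$k$-anonymous* [16] if every class has at least $k$ records. We write $\mathrm{ANON}_k$ for the minimum cost of $k$-anonymity.

As in [1], confidence is measured on the published table. We do not model an adversary who combines outside knowledge of the individuals with knowledge of the owner's algorithm [17].

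## 3 Complexity Results

**Theorem 1.** *An algorithm running in time polynomial in the table size and $b$ computes a universally safe partial table of cost $O(b^2\log n)\cdot\mathrm{OPT}_{rule}$. Moreover, for every $\sigma>0$ with $k=\lceil 2\sigma/\theta\rceil\le N$, the cost of this table is*
$$O(b^2\log n)\cdot(\mathrm{OPT}^\sigma_{rule}+\mathrm{ANON}_k).$$
*The implied constants are absolute.*

**Theorem 2.** *For every fixed rational $\theta\in(0,1)$, there are arbitrarily large tables with $\mathrm{OPT}_{all}/\mathrm{OPT}_{rule}=\Omega(\log n)$. For every integer $\ell\ge2$ and $\theta=1/\ell$, there are arbitrarily large tables where this ratio is $\Omega(\ell^2\log n)$, with an absolute implied constant.*

**Theorem 3.** *For every fixed rational $\theta\in(0,1)$ there is a $c>0$ such that, unless P = NP, no polynomial-time algorithm always computes a safe partial table of cost at most $c\log n\cdot\mathrm{OPT}_{rule}$ for all large $n$. This holds even for binary condition attributes.*

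The term $\mathrm{ANON}_k$ in Theorem 1 cannot be dropped. Take all vectors of $\{0,1\}^d$, with parity as the sensitive value, $\theta=1/2$, and $\sigma=1$. Then $\mathrm{OPT}^\sigma_{rule}=0$, whereas $\mathrm{OPT}_{all}\ge N$.

Theorem 1 also upgrades an existing release. Given a safe partial table of cost $h$, run the algorithm on it with NULL treated as an ordinary value. This makes it universally safe by hiding $O(b^2h\log n)$ more entries, without access to the values already hidden.

We prove Theorems 2 and 3 in this section, and Theorem 1 in Sections 4 and 5.

### 3.1 Tables with a Large Gap

Let $\mathcal F$ be a nonempty family of nonempty subsets of $[d]$, and let $M$ be a positive multiple of $2ab$. A *batch* consists of $M(b-a)/(2a)$ records with the same vector, divided evenly among $b$ sensitive values other than a fixed value $s$. The table $R(\mathcal F,M)$ contains:

- $M$ *targets*, with vector $0$ and value $s$;
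- one batch with vector $0$;
- for each $F\in\mathcal F$, one batch with the indicator vector of $F$.

One batch together with $t$ targets is eligible exactly when $t\le M/2$. Two or more batches together with all targets are eligible. A *hitting set* is a subset of $[d]$ that meets every $F\in\mathcal F$.

**Lemma 1.** *In a safe partial table of $R(\mathcal F,M)$, for every hitting set $T$, at least $M/2$ targets have a hidden entry in $T$. Conversely, a partial table with this property that hides only entries of targets is safe.*

*Proof.* If $T$ is a hitting set, only one batch has the pattern that is 0 on $T$. This gives the first claim. For the converse, rules that predict a value other than $s$ have confidence at most $1/b$. A pattern that some target has is 0 on a set $T$. If $T$ is a hitting set, one batch and at most $M/2$ targets have it. Otherwise at least two batches have it. ∎

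*Proof of Theorem 2.* Let $M=d$, and let $\mathcal F$ consist of all sets of size $d/2$. Every hitting set has more than $d/2$ elements. By Lemma 1, hiding entry $i$ of the $i$th target gives a safe table, and $0<\mathrm{OPT}_{rule}\le d$. (In this safe table, the test "the row contains a NULL" predicts $s$ with confidence 1.)

In a universally safe table, the classes consisting only of records with vector 0 contain at most $d/2$ targets in total. Every other target has at least $d/2$ hidden entries. Thus $\mathrm{OPT}_{all}\ge d^2/4$. Since $\log n=O(d)$, the first claim follows.

Now let $\theta=1/\ell$. Take any integer $D\ge1$ with $4^D\ge2^{13}\ell^2D$, and put
$$d=256\ell D,\qquad K=(\ell-1)d/2,\qquad m=8\cdot2^D(K+d)\le 8^D/4 .$$
There are sets $F_1,\dots,F_m\subseteq[d]$ with two properties:

(P1) Every $U\subseteq[d]$ with $|U|\ge d/2$ contains $F_i$ for at least $K$ indices $i$.

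(P2) For $j\le\ell$, any $j$ of the sets cover at least $jD/2$ elements.

Indeed, form each $F_i$ by $D$ independent uniform draws. For a fixed $U$, the expected count in (P1) is at least $8(K+d)$. By the Chernoff and union bounds, (P1) fails with probability at most $2^de^{-d}<1/2$. If $j$ given sets violate (P2), at least half of their $jD$ draws repeat an earlier draw. This has probability at most $2^{jD}256^{-jD/2}=8^{-jD}$. So (P2) fails with probability at most $\sum_{j\ge1}(m8^{-D})^j\le1/3$.

At the vector 0, place $d$ targets with value 1, and $K$ records divided evenly among the values $2,\dots,\ell+1$. For each $i$, add a *site* of $\ell+1$ records with values $1,\dots,\ell+1$. Their vector has the symbol $i$ on $F_i$ and 0 elsewhere. Define the *surplus* of a set of records as its size minus $\ell$ times its number of records with value 1. Each site has surplus 1, and the records at 0 have surplus $-K$.

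Hide entry $i$ of the $i$th target. Only a rule that predicts 1 from a pattern of a target could be unsafe. Such a pattern is 0 on the complement of a set $U$, and the records that have it have surplus
$$K-(\ell-1)|U|+|\{i:F_i\subseteq U\}|.$$
This is nonnegative if $|U|\le d/2$, and also otherwise by (P1). Hence the table is eligible and $0<\mathrm{OPT}_{rule}\le d$.

In a universally safe table, every class has at least $\ell$ records and nonnegative surplus. Call a class *mixed* if its original vectors are not all equal. Removing the sites that meet no mixed class leaves a union of classes. Its surplus is nonnegative, so at least $K$ sites meet mixed classes. A mixed class that meets site $i$ has all of $F_i$ hidden. By (P2), a mixed class that meets $j$ sites costs at least $\max(\ell,j)\min(\ell,j)D/2=j\ell D/2$. Therefore
$$\mathrm{OPT}_{all}\ge K\ell D/2=\ell(\ell-1)Dd/4,$$
and $\log n=O(D)$. ∎

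### 3.2 Hardness of Approximation

We use the following consequence of the hardness of Set Cover [18, Corollary 1.5]. For some $c_1>0$, it is NP-hard to approximate the size of a smallest hitting set within a factor of $c_1\ln I$, where $I$ is the size of the instance.

*Proof of Theorem 3.* Let $\mathcal F$ be a family on $[u]$, with $u\ge2$, whose smallest hitting set has size $\tau$. Given positive integers $k_1,\dots,k_u$ with sum $d\le2u$, replace each element $i$ by $k_i$ copies, in the ground set and in every set of $\mathcal F$. Build the table of Lemma 1 for this family, with $M=8abu$. Its size is polynomial in $I$.

We claim that $\mathrm{OPT}_{rule}\le 8Mu/\tau$. Independently for each target and each $i$, hide all copies of $i$ with probability $\min(1,2/\tau)$. For a hitting set $T$ of $\mathcal F$, a target loses the copies of some $i\in T$ with probability at least $1-e^{-2}$. By Hoeffding's inequality and Lemma 1, the table is unsafe with probability at most $2^ue^{-M/4}<1/2$. Its expected cost is at most $4Mu/\tau$, so Markov's inequality gives the claim.

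Suppose an algorithm has ratio $\alpha\ge1$ on these tables. Let $w_i$ be the fraction of the $Mk_i$ target entries in copies of $i$ that it hides. Then
$$\sum_ik_iw_i\le 8\alpha u/\tau,\qquad \sum_{i\in T}w_i\ge1/2\quad\text{for every hitting set }T\text{ of }\mathcal F.$$
The second inequality follows by applying Lemma 1 to one random copy of each $i\in T$.

Start with $y_i=1$ for all $i$, and repeat the following for $r=u\lceil\log_2u\rceil$ rounds. Set $k_i=\lceil uy_i/\sum_jy_j\rceil$, run the algorithm, and multiply each $y_i$ by $1+w_i$. Each round multiplies $\sum_iy_i$ by at most $1+8\alpha/\tau$.

Let $W$ be the maximum over $i$ of the sum of $w_i$ over all rounds. Since $1+w\ge2^w$ on $[0,1]$, we get $2^W\le ue^{8\alpha r/\tau}$, and so $W\le13\alpha r/\tau$. Summing the second inequality over the rounds, for a smallest $T$, gives $\tau W\ge r/2$. Thus
$$\tau\le 13\alpha r/W\le26\alpha\tau .$$
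We have approximated $\tau$ within $26\alpha$ in polynomial time. If $\alpha\le c\log n$ for a small enough $c$, then P = NP. ∎

## 4 Computing a Universally Safe Partial Table Efficiently

The algorithm solves one transportation problem for each sensitive value, and then turns the solutions into small eligible groups. Association rules enter only in the analysis, through the next theorem. A function $f$ is *1-Lipschitz* if $|f(x)-f(z)|\le\delta(x,z)$ for all $x,z$.

**Theorem 4.** *Let $X$ be a set of at most $N$ vectors on $d$ attributes, where $N\ge2$. There is an $L=O(\log(Nd))$ with the following property. For every 1-Lipschitz $f:X\to[0,\infty)$, there are weights $\lambda_p\ge0$ on patterns, including the empty pattern, such that for every $x\in X$ and every attribute $i$,*
$$\sum_{p\subseteq x}\lambda_p=f(x),\qquad\sum_{p\subseteq x,\ i\in\mathrm{dom}(p)}\lambda_p\le L .$$

Thus hiding one entry of a record removes at most $L$ of its pattern weight, however large $f(x)$ is. We prove the theorem in Section 5.

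### 4.1 Placing Tokens

Each record $x$ *owns* $b$ tokens with value $s(x)$. A *placement* gives each token to a record, its *holder*, so that no record holds more than $a$ tokens of one value. Its cost is the sum, over all tokens, of the distance between owner and holder. A placement exists because $R$ is eligible. The algorithm computes one of minimum cost $w$ by minimum-cost flow.

**Lemma 2.** *We have $w\le bL\cdot\mathrm{OPT}_{rule}$. For $\sigma$ and $k$ as in Theorem 1, we have $w\le bL\,(3\,\mathrm{OPT}^\sigma_{rule}+2\,\mathrm{ANON}_k)$.*

*Proof.* Let $Y$ be an optimal safe partial table for the minimum support $\sigma\ge0$. Suppose it hides $h(x)$ entries of record $x$. Subscripts $R$ and $Y$ indicate the table in which a support is counted.

Fix a value $s$. By linear programming duality, the cost $w_s$ of its tokens equals $b\sum_{s(x)=s}\alpha_x-a\sum_z\beta_z$ for some numbers with $\beta_z\ge0$ and $\alpha_x\le\beta_z+\delta(x,z)$. The function $f(x)=\min_z(\beta_z+\delta(x,z))$ is nonnegative and 1-Lipschitz. It satisfies $\alpha_x\le f(x)$ and $f(z)\le\beta_z$. By Theorem 4,
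$$w_s\le b\sum_{s(x)=s}f(x)-a\sum_zf(z)=\sum_p\lambda_p\big[\,b\cdot supp_R(p,s)-a\cdot supp_R(p)\big].\tag{1}$$

Call $p$ *rare* if $supp_Y(p)<\sigma/\theta$. If $p$ is not rare, safety gives
$$b\cdot supp_Y(p,s)\le a\cdot supp_Y(p)\le a\cdot supp_R(p).$$
So the bracket in (1) is at most $b$ times the number of records $x$, with $s(x)=s$ and $p\subseteq x$, for which either $Y$ hides an entry of $x$ in $\mathrm{dom}(p)$, or $p$ is rare. For a fixed $x$, the patterns of the first kind have total weight at most $Lh(x)$. If $\sigma=0$, no pattern is rare, and summing over $x$ and $s$ proves the first claim.

If $\sigma>0$, let $G$ be the class of $x$ in an optimal $k$-anonymous table. More than half of the records $z\in G$ lack any given rare pattern in $Y$. If $p\subseteq x$ and $z$ lacks $p$ in $Y$, then $p$ uses an attribute on which $z$ differs from $x$ or is hidden. Hence the rare patterns $p\subseteq x$ have total weight at most
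$$\frac{2L}{|G|}\sum_{z\in G}\big(\delta(x,z)+h(z)\big).$$
Here $\delta(x,z)$ is at most the number of entries of $x$ hidden in the $k$-anonymous table. Summed over all records $x$, this bound is at most $2L(\mathrm{ANON}_k+\mathrm{OPT}^\sigma_{rule})$. ∎

### 4.2 Forming Groups

For a set $G$ of records, let $\mathrm{span}(G)$ be the number of condition attributes that are not constant on $G$. Hiding these attributes makes the rows of $G$ identical, at cost $|G|\,\mathrm{span}(G)$.

**Lemma 3.** *From a placement of cost $w$, one can compute in polynomial time a partition of $R$ into eligible groups, each of size less than $2b$, whose spans sum to at most $12w$.*

*Proof.* There are three steps.

**Balancing the Tokens.** View each token as an arc from its holder to its owner, and decompose the arcs into paths and cycles. A record holding $b+e$ tokens starts $e$ paths, and a record holding $b-e$ tokens ends $e$ paths. Process the paths one at a time. The start of the current path holds more tokens than its end, so it holds more tokens of some value. Move one token of this value from the start to the end. This keeps the placement valid and adds at most the length of the path to its cost. Afterwards every record holds exactly $b$ tokens, and the cost is at most $2w$.

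**Assigning Records to Blocks.** Join the owner and the holder of every token by an edge. We treat each connected component $A$ separately. Let $w_A$ be the cost of its tokens. Counting the tokens of each value shows that $A$ is eligible, and connectivity gives $\mathrm{span}(A)\le w_A$. If $|A|<2b$, make $A$ a group.

Otherwise, list $A$ in depth-first order of a spanning tree. This gives a path of length at most $2w_A$. Cut it into consecutive blocks $B_1,\dots,B_q$, with $b\le|B_1|<2b$ and $|B_j|=b$ for $j\ge2$. Assign each record $x$ fractionally to $B_j$, with weight $1/b$ for each token of $x$ held in $B_j$. Block $B_j$ receives total weight $|B_j|$, of which at most $\theta|B_j|$ has any one value. By the integrality of minimum-cost flows, we can partition $A$ into sets $G_1,\dots,G_q$ such that $|G_j|=|B_j|$, each value occurs at most $\lceil\theta|B_j|\rceil$ times in $G_j$, and
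$$\sum_j\sum_{x\in G_j}\delta(x,B_j)\le w_A/b .$$
For $j\ge2$, each value occurs at most $a$ times in $G_j$. So only $G_1$ can fail to be eligible.

**Repairing the First Group.** Let $u=\lfloor\theta|B_1|\rfloor\ge1$. Call a value *excessive* if it now occurs $u+1$ times in $G_1$. There are fewer than $1/\theta\le b$ such values, and we treat them one at a time. We maintain that $|G_1|\ge u/\theta$, and that every other group has at least $b$ records and at most $a$ of each value.

Let $s$ be excessive. It occurs at most $\lfloor\theta|A|\rfloor=u+(q-1)a$ times in $A$. So there is a least $j\ge2$ such that $G_j$ has fewer than $a$ records with value $s$. Simultaneously for all $i<j$, move one record with value $s$ from $G_i$ to $G_{i+1}$.

If now $|G_1|<u/\theta$, then fewer than $1/\theta$ values occur at least $u$ times in $G_1$, whereas $G_j$ contains more than $1/\theta$ different values. In this case, move from $G_j$ to $G_1$ one record whose value occurs fewer than $u$ times in $G_1$. This value is not excessive, and the move restores the invariants.

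At the end every group is eligible and has fewer than $2b$ records. The final $G_1$ has span at most $w_A$. For $j\ge2$, the final $G_j$ is contained in the union of the original $G_{j-1}$ and $G_j$. In terms of these original sets, its span is at most
$$\mathrm{span}(B_{j-1}\cup B_j)+\sum_{x\in G_{j-1}}\delta(x,B_{j-1})+\sum_{x\in G_j}\delta(x,B_j).$$
Each edge of the path lies within at most two of the sets $B_{j-1}\cup B_j$. The spans therefore sum to at most $w_A+4w_A+2w_A/b\le6w_A$. Finally, $\sum_Aw_A\le2w$. ∎

*Proof of Theorem 1.* In each group of Lemma 3, hide the attributes that are not constant. Every class is then a union of eligible groups, so the table is universally safe. Its cost is at most $24bw$, and Lemma 2 bounds $w$. ∎

## 5 Representing a Function by Patterns

In this section we prove Theorem 4. We reveal smaller and smaller random sets of the attributes of $x$, and estimate $f(x)$ from each revealed pattern. The weights $\lambda_p$ come from differences of successive estimates. The difficulty is that an estimate is sometimes too high, which can make a difference negative. We remove these negative differences by an optimal-stopping construction.

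By putting weight $\min f$ on the empty pattern, we may assume that $\min f=0$, and so $f\le d$. Let $J=\lceil\log_2d\rceil+1$. For $m\ge0$, put
$$\eta_m=1-\frac1{m+2},\qquad g_m=2^{m-1}(\eta_{m+1}-\eta_m)^2 .$$
Since $g_m$ is positive and grows exponentially, there is an absolute constant $\gamma>0$ with $g_m\ge\gamma(m+4)$ for all $m$. Fix an absolute constant $c_0>0$ such that $e^{-\gamma u}\le1/4$ and $ue^{-\gamma u}\le1$ for all $u\ge c_0$.

### 5.1 Choosing Representatives

**Lemma 4.** *There are nonempty sets $Z_1,\dots,Z_J\subseteq X$ such that, for all $x\in X$:*

*(i) $\sum_{z\in Z_j}\exp\big(-2\gamma\,\delta(x,z)/2^j\big)\le2$ for every $j$;*

*(ii) $\sum_{j=1}^J2^{-j}\delta(x,Z_j)\le(8/\gamma)\ln N$.*

*Proof.* Let $W_\beta(x)=\sum_{y\in X}e^{-\beta\delta(x,y)}$, and let $\mu_\beta(x)=-\frac{\partial}{\partial\beta}\ln W_\beta(x)$. This is the mean distance from $x$ when $y$ has weight $e^{-\beta\delta(x,y)}$.

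Fix $j$, and put $\beta=\beta_j=\gamma2^{-j}$. By Markov's inequality, the ball $B(x)=\{y\in X:\delta(x,y)\le2\mu_\beta(x)\}$ contributes at least half of $W_\beta(x)$. Scan $X$ in nondecreasing order of $\mu_\beta$, and add a vector to $Z_j$ if its ball is disjoint from the balls of the vectors already added. Then $\delta(x,Z_j)\le4\mu_\beta(x)$ for all $x$.

For $z\in Z_j$, two uses of the triangle inequality give
$$e^{-2\beta\delta(x,z)}W_\beta(x)\le e^{-\beta\delta(x,z)}W_\beta(z)\le2\sum_{y\in B(z)}e^{-\beta\delta(x,y)} .$$
Summing over the disjoint balls proves (i).

The function $\ln W_\beta(x)$ is convex in $\beta$, so $\mu_\beta(x)$ is nonincreasing in $\beta$. Hence
$$(\beta_j/2)\,\mu_{\beta_j}(x)\le\ln W_{\beta_{j+1}}(x)-\ln W_{\beta_j}(x).$$
The right-hand sides telescope, and $1\le W_\beta(x)\le N$. This proves (ii). ∎

### 5.2 Sampling Attributes

Let $T_0=[d]$, and obtain $T_j$ from $T_{j-1}$ by keeping each attribute independently with probability $1/2$. Fix $x\in X$, and let $p_j$ be the restriction of $x$ to $T_j$. For a pattern $p$, let $\delta(p,z)$ count the attributes of $\mathrm{dom}(p)$ on which $p$ and $z$ differ. Then $D_j(z)=2^j\delta(p_j,z)$ is an unbiased estimate of $\delta(x,z)$, and $D_0(z)=\delta(x,z)$.

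Call $z\in Z_j$ *far* at level $j$ if $\delta(x,z)>c_02^j$. Define the *error* $\varepsilon_j$ as the sum of $\delta(x,z)$ over the far $z\in Z_j$ with $D_j(z)<\delta(x,z)/2$. Put $\varepsilon_0=0$. The next lemma bounds the error even when the level is chosen adaptively.

**Lemma 5.** *Let $\rho\in\{1,\dots,J\}$ be a stopping time for $T_1,T_2,\dots$. Then $\mathbb E\,\varepsilon_\rho\le\mathbb E\,2^{\rho+1}$.*

*Proof.* Let $z\in Z_j$ be far, and write $\delta=\delta(x,z)$. For $1\le i\le j$ and $m=j-i$, say that the pair $(j,z)$ *drops at time $i$* if
$$D_{i-1}(z)\ge\eta_{m+1}\delta\quad\text{and}\quad D_i(z)<\eta_m\delta .$$
Suppose $D_j(z)<\delta/2=\eta_0\delta$. Then the pair drops at the least $i$ with $D_i(z)<\eta_{j-i}\delta$, which is positive because $D_0(z)=\delta$. Let $U_i$ be the sum of $\delta(x,z)$ over all pairs $(j,z)$ that drop at time $i$. We have shown that $\varepsilon_\rho\le\sum_{i\le\rho}U_i$.

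Condition on $T_0,\dots,T_{i-1}$. Then $2^{-i}D_i(z)$ is binomial with mean $\mu=2^{-i}D_{i-1}(z)$. By the Chernoff bound, it falls below a number $\nu\in(0,\mu)$ with probability at most $\exp(-(\mu-\nu)^2/(2\mu))$, and this bound decreases as $\mu$ grows. So, with $u=\delta/2^j>c_0$, the pair $(j,z)$ drops at time $i$ with conditional probability at most
$$\exp\big(-2^{-i}\delta(\eta_{m+1}-\eta_m)^2/2\big)=e^{-g_mu}.$$
Its expected contribution to $U_i$ is at most
$$2^{i+m}\cdot ue^{-\gamma u}\cdot e^{-\gamma(m+1)u}\cdot e^{-2\gamma u}\le2^{i+m}4^{-m-1}e^{-2\gamma u}.$$
By Lemma 4(i), the sum over $z\in Z_j$ is at most $2^{i-m-1}$. Summing over $m\ge0$ gives $\mathbb E[U_i\mid T_0,\dots,T_{i-1}]\le2^i$.

The event $\rho\ge i$ is determined by $T_0,\dots,T_{i-1}$. Therefore $\mathbb E\,\varepsilon_\rho\le\mathbb E\sum_{i\le\rho}2^i\le\mathbb E\,2^{\rho+1}$. ∎

### 5.3 Deciding the Weights

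We consider only patterns contained in some vector of $X$, and give all others weight 0. A pattern $p$ is *admissible* at level $j\ge1$ if every $y\in X$ with $p\subseteq y$ has $f(y)\ge2^{j+1}$. For an admissible $p$, define the estimate
$$r_j(p)=\max_{z\in Z_j}\big[f(z)-2^{j+1}\delta(p,z)\big]-(c_0+2)2^j .$$
Otherwise let $r_j(p)=0$. Since $f\le d<2^{J+1}$, we have $r_J=0$.

If $f(x)<2^{j+1}$, then $r_j(p_j)=0$. If $f(x)\ge2^{j+1}$, we claim that
$$r_j(p_j)-f(x)\le\varepsilon_j-2^{j+1}.\tag{2}$$
This is clear when $p_j$ is not admissible. Otherwise, for every $z\in Z_j$,
$$f(z)-2D_j(z)-f(x)\le\delta(x,z)-2D_j(z)\le c_02^j+\varepsilon_j,$$
which gives (2). In all cases, $r_j(p_j)-f(x)\le\varepsilon_j$.

For a pattern $p$, let $p'$ be the random pattern that keeps each of its attributes independently with probability $1/2$. Define
$$V_J=0,\qquad V_j(p)=\max\{r_j(p),\ \mathbb E\,V_{j+1}(p')\}\quad(1\le j<J),$$
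and let $V_0(y)=f(y)$ for $y\in X$. Put
$$\Delta_j(p)=V_j(p)-\mathbb E\,V_{j+1}(p'),\qquad\lambda_p=\sum_{j=0}^{J-1}\Pr[T_j=\mathrm{dom}(p)]\,\Delta_j(p).$$
The term $j=0$ occurs only when $\mathrm{dom}(p)=[d]$. These weights do not depend on $x$.

*Proof of Theorem 4.* We verify the three required properties.

**The Sum.** The differences telescope:
$$\sum_{p\subseteq x}\lambda_p=\sum_{j=0}^{J-1}\mathbb E\,\Delta_j(p_j)=V_0(x)-\mathbb E\,V_J(p_J)=f(x).$$

**Nonnegativity.** For $j\ge1$, we have $\Delta_j\ge0$ by definition. It remains to show that $\mathbb E\,V_1(p_1)\le f(x)$. Let $\tau$ be the first $j\ge1$ with $V_j(p_j)=r_j(p_j)$. Then $\tau\le J$, and $V_j(p_j)$ stopped at $\tau$ is a martingale. So $\mathbb E\,V_1(p_1)=\mathbb E\,r_\tau(p_\tau)$.

If $f(x)<4$, every $r_j(p_j)$ is 0 and we are done. Otherwise let $j^*$ be the largest $j$ with $2^{j+1}\le f(x)$, and let $\rho=\min(\tau,j^*)$. Then
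$$r_\tau(p_\tau)-f(x)\le\varepsilon_\rho-2^{\rho+1}.$$
For $\tau\le j^*$ this is (2). For $\tau>j^*$ the left side is $-f(x)\le-2^{j^*+1}$. By Lemma 5, the right side has expectation at most 0.

**The Weight on One Attribute.** Fix an attribute $i$. The weight to be bounded is
$$\sum_{j=0}^{J-1}2^{-j}\,\mathbb E[\Delta_j(p_j)\mid i\in T_j].\tag{3}$$
Write $t_+=\max(t,0)$. Since $V_{j+1}\ge r_{j+1}$, we have for every $j$, including $j=0$,
$$\Delta_j(p_j)\le\varepsilon_j+\mathbb E\big[(f(x)-r_{j+1}(p_{j+1}))_+\bigm|T_j\big].$$
Let $z$ be a vector of $Z_{j+1}$ nearest to $x$. Let $I$ be the indicator of the event that $p_{j+1}$ is not admissible at level $j+1$. Then
$$(f(x)-r_{j+1}(p_{j+1}))_+\le\delta(x,z)+2D_{j+1}(z)+(c_0+2)2^{j+1}+f(x)I .$$

Conditioning on $i\in T_j$ makes $T_j$ and $T_{j+1}$ stochastically larger, while $\varepsilon_j$ and $I$ are nonincreasing functions of these sets. We can therefore bound their conditional expectations by the unconditional ones.

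- Lemma 5, with a constant stopping time, gives $\mathbb E\,\varepsilon_j\le2^{j+1}$.
- If $I=1$, some $y\in X$ with $f(y)<2^{j+2}$ agrees with $x$ on $T_{j+1}$. Such a $y$ has $\delta(x,y)>f(x)-2^{j+2}$. With $v_j=f(x)/2^{j+1}$, the union bound gives $\mathbb E\,I\le\min(1,Ne^{2-v_j})$.
- Directly, $\mathbb E[D_{j+1}(z)\mid i\in T_j]\le\delta(x,z)+2^j$.

So the $j$th term of (3) is at most
$$O(1)+3\cdot2^{-j}\delta(x,Z_{j+1})+2v_j\min(1,Ne^{2-v_j}).$$
The first parts sum to $O(J)$. The second parts sum to $O(\log N)$ by Lemma 4(ii). For the third parts, note that the $v_j$ form a geometric sequence with ratio $1/2$. The parts with $v_j\le2\ln N+4$ sum to $O(\log N)$. Each remaining part is at most $2v_je^{-v_j/2}$, and these sum to $O(1)$. Hence (3) is $O(\log(Nd))$. ∎

## 6 Other Privacy Requirements

Theorem 4 does not depend on the form of the confidence condition. Fix a set of $m$ sensitive values and finitely many integer vectors $\phi_r\in\mathbb Z^m$, including the unit vectors. They define a *linear requirement*
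$$\mathcal K=\{v\in\mathbb R^m:\phi_r\cdot v\ge0\text{ for all }r\}.$$
Now call a set of records eligible if its histogram of sensitive values lies in $\mathcal K$. A partial table is safe if the records that have any given pattern are eligible, and universally safe if the records that pass any given test are eligible. Examples are a separate rational threshold for each value, and $t$-closeness [19] to a fixed distribution, with all parameters rational.

**Theorem 5.** *For every fixed linear requirement, a polynomial-time algorithm takes an eligible table and computes a universally safe partial table of cost $O(\log n)\cdot\mathrm{OPT}_{rule}$. The implied constant depends on the requirement.*

*Proof.* For each $r$, solve the following transportation problem. Each record $x$ with $\phi_r(s(x))<0$ sends $|\phi_r(s(x))|$ tokens, and each record $z$ with $\phi_r(s(z))>0$ receives at most $\phi_r(s(z))$. It is feasible because $R$ is eligible. As in Lemma 2, its cost is at most $-\sum_x\phi_r(s(x))f(x)$ for some nonnegative 1-Lipschitz $f$. Let $v_R(p)$ and $v_Y(p)$ be the histograms of the records that have $p$ in $R$ and in an optimal safe table $Y$. By Theorem 4, the cost is at most
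$$-\sum_p\lambda_p\,\phi_r\cdot v_R(p)\le\sum_p\lambda_p\,\phi_r\cdot\big(v_Y(p)-v_R(p)\big)\le\|\phi_r\|_\infty L\cdot\mathrm{OPT}_{rule}.$$

Join the sender and the receiver of every token, over all $r$. Let $A$ be a connected component, and $w_A$ the cost of its tokens. Then $A$ is eligible, and every nonnegative 1-Lipschitz $f$ on $A$ satisfies
$$-\sum_{x\in A}\phi_r(s(x))f(x)\le w_A\quad\text{for all }r.\tag{4}$$

Consider the linear program that moves the records of $A$ fractionally to locations $z\in A$, at minimum total distance, so that the histogram at every location lies in $\mathcal K$. It is feasible because $A$ is eligible. Let $\mathcal K^*$ be the cone generated by the $\phi_r$. By duality, there are vectors $\psi_z\in\mathcal K^*$ such that the optimum equals
$$-\sum_{x\in A}\Psi_x(s(x)),\qquad\text{where }\ \Psi_x(s)=\max_{z\in A}[\psi_z(s)-\delta(x,z)].$$
Since $\Psi_x\ge\psi_x$ coordinatewise and $\mathcal K^*$ contains the unit vectors, $\Psi_x\in\mathcal K^*$. Each coordinate of $\Psi_x$ is 1-Lipschitz in $x$.

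A finitely generated cone can be triangulated by simplicial cones spanned by its generators [20]. The coordinates in such a triangulation of $\mathcal K^*$ are nonnegative functions $y_r$ with $\psi=\sum_ry_r(\psi)\phi_r$. They are continuous and piecewise linear, and hence Lipschitz. Applying (4) to a constant multiple of each function $x\mapsto y_r(\Psi_x)$ shows that the optimum is $O(w_A)$.

Finally we round an optimal solution. Fix finitely many nonzero integer generators of $\mathcal K$, and split the mass at each location into parcels whose histograms are nonnegative multiples of these generators. Walk through $A$ along a path of length at most $2w_A$, collecting the parcels. Whenever a whole unit of some generator has been collected, leave it at the current location as a group. The mass carried along any edge is $O(1)$, so this adds cost $O(w_A)$. What remains at the end has an integer histogram in $\mathcal K$ of size $O(1)$, and forms one more group.

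All groups now have integer histograms. By flow integrality, we can assign whole records to them with the same histograms and no greater cost. Each group has $O(1)$ records, and its span is at most the total distance of its records to its location. Hiding the nonconstant attributes of every group therefore costs $O(\sum_Aw_A)=O(\log n)\cdot\mathrm{OPT}_{rule}$. The result is universally safe because $\mathcal K$ is closed under addition. ∎

## 7 Conclusions

We asked how much a data owner can save by assuming that the adversary uses association rules. When every record is protected by hiding condition entries, with a fixed rational threshold and minimum support 0, the worst-case saving is a factor of $\Theta(\log n)$. Unless P = NP, every efficient algorithm for hiding the rules already loses a factor of this order in the worst case. The best possible order of approximation is thus achieved by an algorithm that stops every test on a published row. Our results do not cover the protection of only a few designated records, or arbitrary positive marks on condition entries.
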